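# All correlation functions of a free-fermionic state fit in nearly linear space

Claude

*Autonomous unpublished manuscript*

**Abstract.** A free-fermionic state of $n$ modes has $\Theta(n^2)$ parameters, which determine $4^n$ Majorana correlation functions. We ask how much information these correlation functions contain at fixed accuracy. We prove that all of them, signs included, can be recovered to additive error $\varepsilon$ from a single string of $n\cdot\mathrm{poly}(\log n,1/\varepsilon)$ bits. Encoding and decoding take polynomial time, and nothing is assumed about locality or entanglement. The dependence on $n$ is optimal up to logarithmic factors. Stabilizer states and convex mixtures of free-fermionic states both require $\Omega(n^2)$ bits for the same task. It follows that one list of $2^{\tilde O(n)}$ hypotheses solves every proper PAC-learning instance for free-fermionic states at constant accuracy. It also follows that all minors of a real $n\times n$ contraction can be stored to constant additive error in $\tilde O(n)$ bits.

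## 1 Introduction

Experiments on many-body systems produce tables of expectation values of limited precision, and one often wants to explain such a table by a classically tractable state. Bittel, Mele, Eisert and Leone [BMEL24] studied this task for free-fermionic, or Gaussian, states. They showed that deciding whether a table of Majorana correlation functions has a Gaussian explanation is NP-complete, even at constant accuracy. Their witness is the correlation matrix of the state, which has $\Theta(n^2)$ entries.

This suggests a question that, to our knowledge, has not been asked: how much of that witness can the data see? Equivalently, how many essentially different Gaussian tables are there? For stabilizer states, Pauli expectation values of constant accuracy reveal all $\Theta(n^2)$ bits of the description. One might expect the same for free fermions.

We show that only $\tilde O(n)$ bits are visible, even when the table contains the correlation functions of every order. These bits can be computed efficiently, and any entry of the table can be recovered from them efficiently.

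For bounded order this is elementary, since each row of the correlation matrix has few large entries and the others can be discarded. At high order the small entries matter. A random pure Gaussian state has only small entries, yet its total parity is $\pm1$. A particle spread uniformly over $k$ modes creates correlations of size $O(1/k)$ between them, yet the parity of $j$ of these modes has expectation $1-2j/k$ and changes sign.

The reason compression remains possible is graph theoretic. The squared entries of the correlation matrix define a weighted graph, and a correlation function is negligible unless its index set is a small cut of this graph. Graphs have cut sparsifiers of nearly linear size [BK96, BSS12]. However, the weight of a cut determines neither the magnitude nor the sign of the correlation function. Most of our work goes into recovering these from a further $\tilde O(n)$ bits.

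#### Implication for PAC-learning of quantum states

Aaronson [Aar07] showed that $O(n)$ expectation values suffice to predict most observables drawn from a fixed distribution. Proper learning asks for a Gaussian state that matches such data, which is NP-hard [BMEL24]. Discretizing the correlation matrix gives a search space of size $2^{\tilde O(n^2)}$. Our result reduces this to $2^{\tilde O(n)}$, with one list that works for all datasets, whatever their size or order.

#### Different notions of compression

Our guarantee holds for all Pauli observables simultaneously. For arbitrary states, $O(n^2)$ bits suffice at constant accuracy. One records the $O(n)$ observables on which an online learner errs, together with their values [Aar05, ACH+18]. We know of no previous subquadratic bound for Gaussian states.

Other tasks have different guarantees. The sketches of Gosset and Smolin [GS18] handle arbitrary observables and have exponential size. Matchgate shadows [WHLB23] and Gaussian tomography [CFG+26] start from copies of a state, and tomography requires a number of copies quadratic in $n$. Our encoder starts from the correlation matrix, and the resource we count is memory.

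#### Further related works

We use two results on graphs: the spectral sparsifiers of Batson, Spielman and Srivastava [BSS12], and Räcke's hierarchical decomposition [Räc02] in the constructive form of [BKR03]. Sketches of quadratic forms are studied in [ACK+16], and entrywise sparsification in operator norm goes back to [AM07].

Several ideas come from the physics literature. The decomposition of a Gaussian state into entangled modes across a cut is due to Botero and Reznik [BR04]. Fishman and White [FW15] compress weakly entangled chains by removing nearly pure modes. Monogamy of Gaussian correlations underlies the approximation theorems of [NSZ+26]. The stability of the sign of a gapped Pfaffian is familiar from Kitaev's work [Kit01].

#### Organization of this work

Section 1.1 defines the problem, Section 1.2 states the results, and Section 1.3 lists open questions. Section 2 collects the tools, and Section 3 contains the proofs.

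### 1.1 Setup

**Fermionic Gaussian states.** Let $\gamma_1,\dots,\gamma_{2n}$ be the Majorana operators of $n$ modes. For $S\subseteq[2n]$, let $\gamma_S$ be their product over $S$ in increasing order. The correlation matrix of a state $\rho$ is $\Gamma_{ab}=-\frac i2\operatorname{tr}([\gamma_a,\gamma_b]\rho)$.

Gaussian states, pure or mixed, correspond bijectively to real antisymmetric matrices $\Gamma$ of operator norm at most one. Wick's theorem [ST22] gives
$$\langle\gamma_S\rangle_\rho:=i^{-|S|/2}\operatorname{tr}(\gamma_S\rho)=\operatorname{Pf}(\Gamma|_S),$$
where $\Gamma|_S$ is the principal submatrix on $S$. Both sides vanish for odd $|S|$. Under the Jordan–Wigner map, the $\gamma_S$ are the $4^n$ Pauli strings, up to known phases.

**Problem 1 (Sketching correlation functions).**

- **Encoding:** Given the correlation matrix of a Gaussian state $\rho$ and an accuracy $\varepsilon$, output a bit string, the *sketch*.
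- **Decoding:** Given only the sketch and a set $S\subseteq[2n]$, output a number within $\varepsilon$ of $\langle\gamma_S\rangle_\rho$.

The same sketch must be correct for every $S$. Throughout, $n\ge2$ and $0<\varepsilon<1/2$, and $\tilde O$ hides powers of $\log n$.

### 1.2 Overview of the main results

**Theorem 1 (Nearly linear sketches).** *Problem 1 can be solved with sketches of $n\cdot\mathrm{poly}(\log n,1/\varepsilon)$ bits. Encoding and decoding take time $\mathrm{poly}(n,1/\varepsilon)$.*

*Proof sketch.* Purify the state. Any set $S$ with a non-negligible correlation function is a small cut. It is therefore a symmetric difference of clusters from one fixed tree, with small total cut weight.

Only a few modes in $S$ are strongly entangled with the complement. The correlation function is approximately a product of three factors: the Pfaffian of these modes, a damping factor due to all other modes, and an orientation sign.

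The entangled modes are dense vectors that depend on $S$, and we do not store them. We show that their inner products and correlations can be computed from polylogarithmically many fixed sparse matrices. A cut sparsifier then supplies the damping factor. Finally, we store one orientation bit per cluster and propagate the sign while assembling $S$ one cluster at a time. This propagation is exact, even through sets whose correlation function vanishes. ∎

**Theorem 2 (Lower bounds).** *Any solution of Problem 1 needs $\Omega(n\log n+\min\{n/\varepsilon^2,n^2\})$ bits. The same task for pure stabilizer states, or for convex mixtures of Gaussian states, needs $\Omega(n^2)$ bits.*

Thus Theorem 1 fails for the convex hull of the Gaussian states, and it does not follow from classical simulability.

Our first consequence concerns the problems of [BMEL24]. Their Gaussian Consistency problem asks whether some Gaussian state matches $m$ given correlation functions within $\varepsilon_1$, or none matches them within $\varepsilon_2$.

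**Corollary 1 (A universal list of hypotheses).** *There is a list of $2^{n\cdot\mathrm{poly}(\log n,1/\varepsilon)}$ Gaussian states such that every $n$-mode Gaussian state agrees with some member, within $\varepsilon$, on all correlation functions. For any constant gap $\varepsilon_2-\varepsilon_1>0$, Gaussian Consistency has Boolean circuits of size $2^{\tilde O(n)}\mathrm{poly}(m)$.*

The reduction in [BMEL24] uses two modes per 3-SAT variable and has a constant gap. The exponent is therefore optimal up to logarithmic factors under the nonuniform exponential time hypothesis.

The second consequence is a statement of linear algebra.

**Corollary 2 (All minors).** *Every real $n\times n$ matrix of operator norm at most one has a sketch of $n\cdot\mathrm{poly}(\log n,1/\varepsilon)$ bits from which every minor can be computed within $\varepsilon$ in polynomial time. The same holds for all entries of the Pauli transfer matrix of an $n$-qubit matchgate circuit of any depth.*

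### 1.3 Discussion and open questions

We have not optimized the polynomial in Theorem 1, and the degree given by the proof is large. It is open whether $O(n\log n)$ bits suffice at constant accuracy.

The sketch is not itself a state, and we do not know how to construct the list in Corollary 1 in time $2^{\tilde O(n)}$. This is why the circuit bound is nonuniform. It would become uniform if every Gaussian state could be matched on all Pauli observables using $\tilde O(n)$ Gaussian gates on arbitrary pairs of modes.

It would also be interesting to know how the required memory grows with the number of non-Gaussian gates used to prepare a state.

## 2 Preliminaries

We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $s_{\min}$ for the smallest singular value. Errors in matrices are measured in operator norm. The projector onto the coordinate subspace $\mathbb R^S$ is $P_S$.

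Linear algebra is described in exact arithmetic. All stored numbers are rounded, and every step tolerates inverse polynomial error. The decoder is deterministic, so the encoder can reproduce its choices.

### 2.1 Fermionic Gaussian states

The empty matrix has Pfaffian one. For antisymmetric $A$ of size $r$ and invertible antisymmetric $J$, we use the standard identities
$$\operatorname{Pf}(OAO^T)=\det O\,\operatorname{Pf}A,\qquad \operatorname{Pf}\begin{pmatrix}A&I\\-I&0\end{pmatrix}=(-1)^{r(r-1)/2},\tag{1}$$
$$\operatorname{Pf}\begin{pmatrix}J&B\\-B^T&A\end{pmatrix}=\operatorname{Pf}J\;\operatorname{Pf}(A+B^TJ^{-1}B).\tag{2}$$
We also use *sign stability*. If $A,A'$ are real antisymmetric and $\|A-A'\|<s_{\min}(A)$, then their Pfaffians have the same sign, because the segment between them consists of invertible matrices.

Given a correlation matrix $\Gamma$, put $B=(I+\Gamma^2)^{1/2}$. The matrix $\begin{pmatrix}\Gamma&B\\-B&-\Gamma\end{pmatrix}$ is antisymmetric and orthogonal, and it contains $\Gamma$ as a principal submatrix. This is the usual Gaussian purification. **In proving Theorem 1, we therefore assume that $\Gamma$ is orthogonal, of size $N=4n$.**

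**Definition 1 (Cut and defect).** For $S\subseteq[N]$, let
$$\operatorname{cut}(S)=\sum_{a\in S,\,b\notin S}\Gamma_{ab}^2,\qquad D_S=P_S\Gamma^T(I-P_S)\Gamma P_S=P_S+(P_S\Gamma P_S)^2.$$

The matrix $D_S$ has eigenvalues in $[0,1]$ and trace $\operatorname{cut}(S)$. It commutes with $P_S\Gamma P_S$.

**Lemma 1 (Large cuts are negligible).** $|\operatorname{Pf}(\Gamma|_S)|\le e^{-\operatorname{cut}(S)/4}$.

*Proof.* We have $\operatorname{Pf}(\Gamma|_S)^4=\det(\Gamma|_S)^2=\det(I-D_S)\le e^{-\operatorname{tr}D_S}$. ∎

### 2.2 Graph sparsifiers and cut trees

**Lemma 2 (Spectral sparsifiers [BSS12]).** *Let $\mathcal L$ be the Laplacian of a graph on $N$ vertices with nonnegative weights, and let $0<\zeta<1$. In polynomial time one can find a reweighted subgraph with $O(N/\zeta^2)$ edges whose Laplacian satisfies $(1-\zeta)\mathcal L\preceq\tilde{\mathcal L}\preceq(1+\zeta)\mathcal L$.*

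In particular, the subgraph preserves every cut weight within a factor $1\pm\zeta$.

**Lemma 3 (Hierarchical decomposition [Räc02, BKR03]).** *Consider a connected graph on $[N]$ whose weights are, up to scaling, polynomially bounded integers. Let $w(U)$ be the weight of the cut $U$. In polynomial time one can find successively finer partitions $\mathcal P_0=\{[N]\},\mathcal P_1,\dots,\mathcal P_H$, ending in singletons, with $H=O(\log N)$ and the following property.*

*Form the tree of parts, and give the edge above $U$ capacity $w(U)$. Any pairwise demands between leaves that can be routed in the tree can be routed in the graph with congestion $\alpha=O(\log^4N)$.*

Apply this to a maximum flow in the tree from $S$ to its complement. The max-flow min-cut theorem shows that these two sets of leaves can be separated by tree edges of total capacity at most $\alpha w(S)$.

We call the members of $\mathcal P_h$ the *clusters of level $h$*.

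## 3 Proof of the main results

### 3.1 Light sets

Apply Lemma 3 to the complete graph with weights $w_{ab}=(\lfloor N^2\Gamma_{ab}^2\rfloor+1)/N^2$. Then $\operatorname{cut}(S)\le w(S)\le\operatorname{cut}(S)+1$. The sketch contains the tree and its capacities, which take $O(N\log^2N)$ bits.

Let $\operatorname{cost}(S)$ be the minimum of $\sum_jw(U_j)$ over representations
$$S=U_1\triangle\cdots\triangle U_k\tag{3}$$
by distinct clusters. The decoder finds an optimal representation by dynamic programming on the tree.

A cut of the tree separating $S$ from its complement gives such a representation: take the clusters directly below the cut edges, and add the root if it lies on the side of $S$. Cut weight is also subadditive under symmetric differences. Hence
$$\operatorname{cut}(S)\le\operatorname{cost}(S)\le\alpha(\operatorname{cut}(S)+1).$$

Set $L=\lceil\alpha(4\ln(1/\varepsilon)+1)\rceil$, and call $S$ *light* if $\operatorname{cost}(S)\le L$. If $S$ is not light, Lemma 1 allows the decoder to answer zero.

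For light $S$, order the clusters in (3) by increasing level and put $S_j=U_1\triangle\cdots\triangle U_j$. All the $S_j$ and $U_j$ are light. Each earlier cluster either contains $U_j$ or misses it, so
$$U_j\subseteq S_{j-1}\quad\text{or}\quad U_j\cap S_{j-1}=\emptyset.\tag{4}$$

**Definition 2 (Selector).** A *selector of level $h$* is a matrix $\sum_{U\in\mathcal P_h}e_UP_U$ with $e_U\in\{0,\pm1\}$ and $\sum_U|e_U|w(U)\le L$.

The product of selectors of levels $g\le h$ is a selector of level $h$. By (4), $P_S=\sum_j\pm P_{U_j}$. Grouping by level, the decoder obtains
$$P_S=\sum_{h=0}^HE_h(S),\tag{5}$$
where $E_h(S)$ is a selector of level $h$.

### 3.2 Sketching products with selectors

We first sparsify a single matrix so that all its submatrices with small total row and column weight are preserved.

**Lemma 4 (Local sparsification).** *Let $M\in\mathbb R^{N\times N}$ have $\|M\|=O(1)$, squared row norms $p_a$, and squared column norms $q_b$. Let $B\ge1$ and $0<\delta<1$. In polynomial time one can find $\tilde M$ with $O(NB^2/\delta^4)$ nonzero entries, of $O(\log(N/\delta))$ bits each, such that*
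$$\|P_S(M-\tilde M)P_T\|\le\delta\quad\text{whenever}\quad\sum_{a\in S}p_a\le B,\quad\sum_{b\in T}q_b\le B.$$

*Proof.* Ignore zero rows and columns, and set $\theta=\delta/(2B)$. Write $M=M^0+M^+-M^-$, where $M^0$ contains the entries with $|M_{ab}|\le\theta\sqrt{p_aq_b}$, and $M^\pm$ are the positive and negative parts of the rest. For the sets in question, $\|P_SM^0P_T\|_F\le\theta B=\delta/2$. We discard $M^0$.

Consider the bipartite graph between rows and columns with weights $M^+_{ab}\sqrt{p_aq_b}$. Each weight is at most $M_{ab}^2/\theta$, so the degrees are at most $p_a/\theta$ and $q_b/\theta$. With $\Delta=\operatorname{diag}(p,q)$, the Laplacian therefore satisfies $\mathcal L\preceq(2/\theta)\Delta$.

Lemma 2 with $\zeta=\theta\delta/16$ gives
$$\|\Delta^{-1/2}(\mathcal L-\tilde{\mathcal L})\Delta^{-1/2}\|\le\delta/8.$$
The upper right block of $-\Delta^{-1/2}\mathcal L\Delta^{-1/2}$ is $M^+$. The corresponding block for $\tilde{\mathcal L}$ approximates it within $\delta/8$ and has $O(N/\zeta^2)$ nonzero entries. Treat $M^-$ in the same way, and round the entries of the difference to multiples of $\delta/(4N)$. The total error is at most $\delta$. ∎

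The lemma cannot be applied directly to $\Gamma$, whose rows have norm one, because a light set may have many elements. The following definition identifies the matrices to which it does apply.

**Definition 3 (Tame and small matrices).** A matrix $M$ is *tame* if $\|M\|=O(1)$ and $\|[P_U,M]\|_F^2=O(w(U))$ for every cluster $U$. It is *$h$-small* if, in addition,
$$\|P_UM\|_F^2+\|MP_U\|_F^2=O(w(U))$$
for every cluster $U$ of level at least $h$.

We use these terms only for matrices built from $I$ and $\Gamma$ by a bounded number of operations. All implied constants are therefore absolute. Both properties are preserved by transposition. Write
$$\operatorname{on}_g(M)=\sum_{U\in\mathcal P_g}P_UMP_U,\qquad\operatorname{off}_g(M)=M-\operatorname{on}_g(M).$$

**Lemma 5 (Closure properties).**

1. *The matrices $I$ and $\Gamma$ are tame, and so are products of tame matrices.*
2. *The product of an $h$-small matrix and a tame matrix, in either order, is $h$-small.*
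3. *The maps $\operatorname{on}_g$ and $\operatorname{off}_g$ preserve tameness and $h$-smallness. If $M$ is tame, then $\operatorname{off}_g(M)$ is $g$-small.*

*Proof.* The first item follows from $\|[P_U,\Gamma]\|_F^2=2\operatorname{cut}(U)$ and the Leibniz rule.

For the second, let $M$ be $h$-small and $M'$ tame. Then $\|P_UMM'\|_F\le\|P_UM\|_F\|M'\|$, and
$$\|P_UM'M\|_F\le\|[P_U,M']\|_F\|M\|+\|M'\|\,\|P_UM\|_F.$$
The column bounds follow by transposition.

For the third, both maps only set entries to zero. This cannot increase any Frobenius norm in Definition 3, and the operator norm at most doubles. If $U$ has level at least $g$, then $P_U\operatorname{off}_g(M)P_U=0$. Thus $P_U\operatorname{off}_g(M)$ and $\operatorname{off}_g(M)P_U$ both have Frobenius norm at most $\|[P_U,M]\|_F$. ∎

**Lemma 6 (Products).** *Fix $1\le\ell\le3$, levels $h_0,\dots,h_\ell$, and tame matrices $M_1,\dots,M_\ell$. Suppose that $M_1$ is $h_0$-small and $M_\ell$ is $h_\ell$-small. There is an efficiently computable table of $N\cdot\mathrm{poly}(L,1/\delta,\log N)$ bits from which*
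$$E_0M_1E_1\cdots M_\ell E_\ell$$
*can be computed efficiently within $\delta$, for all selectors $E_i$ of level $h_i$.*

*Proof.* We use induction on $\ell$. Put $g_i=\min(h_{i-1},h_i)$. Call $i$ *exempt* if $i=1$ and $g_1=h_0$, or if $i=\ell$ and $g_\ell=h_\ell$. For exempt $i$, the matrix $M_i$ is already $g_i$-small. For every other $i$, substitute $M_i=\operatorname{off}_{g_i}(M_i)+\operatorname{on}_{g_i}(M_i)$ and expand. There are at most eight terms.

In the term with no "on" factor, the $i$th matrix is $g_i$-small. Its rows in the support of $E_{i-1}$ have total squared norm $O(L)$, as do its columns in the support of $E_i$. Store the approximations of Lemma 4, with error a small constant multiple of $\delta$. Substituting them one at a time changes this term by at most $\delta/8$. For $\ell=1$, the only index is exempt, so this proves the base case.

Every other term has a factor $B=\operatorname{on}_{g_i}(M_i)$ with $i$ not exempt. Either $g_i=h_i$ and $i<\ell$, or $g_i=h_{i-1}$ and $i>1$. In the first case, $B$ commutes with $E_i$. Writing $M'$ for the next matrix in the term, we get
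$$E_{i-1}BE_iM'=(E_{i-1}E_i)(BM'),$$
and $E_{i-1}E_i$ is a selector of level $h_{i-1}$. The second case is symmetric.

The resulting product is shorter and has the same two end levels. Its matrices do not depend on the selectors, and they satisfy the hypotheses by Lemma 5. Apply the induction hypothesis with error $\delta/8$. ∎

### 3.3 The entangled modes of a light set

The matrices $F_S$ and $V_S$ constructed next are determined by $\Gamma$, the sketch and $S$. The decoder computes only their overlaps.

**Lemma 7 (Factoring the defect).** *For $0<\eta<1$, there are tables of $N\cdot\mathrm{poly}(L,1/\eta,\log N)$ bits with the following property. Every light $S$ has a matrix $F_S\in\mathbb R^{N\times2N}$ with*
$$\|F_SF_S^T-D_S\|\le\eta.$$
*For all light $S,T$, the decoder can compute $F_S^TF_T$ and $F_S^T\Gamma F_T$ within $\eta$.*

*Proof.* Put $A_h=\operatorname{off}_h(\Gamma)$, so that $A_0=0$, and define
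$$X_S=\sum_hE_h(S)A_h,\qquad Y_S=\begin{pmatrix}X_S^T&X_SX_S^T\end{pmatrix}.$$
Then $\|X_S\|\le2H$ and $\|Y_S\|=O(H^2)$. Each $E_h(S)$ commutes with $\operatorname{on}_h(\Gamma)$, and each $A_h$ is antisymmetric. Hence (5) gives
$$C_S:=[P_S,\Gamma]=X_S+X_S^T,\qquad\|C_S\|\le1,\qquad D_S=P_SC_S^2P_S.\tag{6}$$

*Step 1: overlaps.* We claim that the decoder can compute
$$Y_S^TP_{S'}MP_{T'}Y_T,\qquad M\in\{I,\Gamma\},\tag{7}$$
within a prescribed error $\delta$, for all light $S,S',T,T'$.

By (5), $X_SP_{S'}$ is a sum of terms $E_h(S)A_hE_j(S')$. Likewise, $X_SX_S^TP_{S'}$ is a sum of terms
$$E_h(S)\,(A_hA_g^T)\,\big(E_g(S)E_j(S')\big).$$
Both $A_h$ and $A_hA_g^T$ are $h$-small. The factors to the right of $M$ in (7) have the transposed form. Each of the four blocks of (7) is thus a sum of $O(H^6)$ products covered by Lemma 6 with $\ell=3$. Only $O(H^6)$ choices of matrices and levels occur, independently of the sets. Storing a table for each proves the claim.

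*Step 2: factorization.* Let $\mu>0$ be small and take $\delta=\mu^4$. We drop the subscript $S$. Since $[N]$ is light, the decoder can approximate $Y^TY$. By symmetrizing and taking the positive part, it obtains $G\succeq0$ with $\|G-Y^TY\|\le2\delta$. The upper left block $G_{11}$ approximates $XX^T$. Define
$$Q=(G_{11}+\mu I)^{-1},\qquad\hat Q=\begin{pmatrix}0&Q\\Q&0\end{pmatrix},\qquad F=PY\hat QG^{1/2}.$$

The singular value decomposition gives
$$\|X-XX^T(XX^T+\mu I)^{-1}X\|\le\max_{s\ge0}\frac{s\mu}{s^2+\mu}=\frac{\sqrt\mu}2.$$
The resolvent identity gives $\|Q-(XX^T+\mu I)^{-1}\|\le2\delta/\mu^2$. Since $Y\hat QY^T=XX^TQX+X^TQXX^T$, equation (6) yields
$$\|Y\hat QY^T-C\|=O(H^3\sqrt\mu).$$
Moreover,
$$FF^T-P(Y\hat QY^T)^2P=PY\hat Q(G-Y^TY)\hat QY^TP$$
has norm $O(H^4\mu^2)$. Choosing $\sqrt\mu$ to be a small constant multiple of $\eta/H^4$ gives $\|FF^T-D\|\le\eta$.

Finally, the decoder knows $\hat QG^{1/2}$, which has norm $O(H^2/\mu)$. It multiplies its estimate of $Y_S^TP_SMP_TY_T$ on both sides by the appropriate coefficient matrices. This gives $F_S^TMF_T$ within $O(H^4\delta/\mu^2)\le\eta$. ∎

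**Lemma 8 (Entangled modes).** *For $0<\tau,\xi<1$, there are tables of $N\cdot\mathrm{poly}(L,1/\tau,1/\xi,\log N)$ bits with the following property. Every light $S$ has a threshold $t_S\in[\tau^2/2,\tau^2]$ and an isometry $V_S:\mathbb R^{r_S}\to\mathbb R^S$ onto the spectral subspace of $D_S$ above $t_S$, with $r_S\le2L/\tau^2$. For all light $S,T$, the decoder can compute $r_S$ exactly, and $V_S^TV_T$ and $V_S^T\Gamma V_T$ within $\xi$.*

*Proof.* Let $\beta=\tau^4/(40L)$. Apply Lemma 7 with $\eta$ a sufficiently small constant multiple of $\xi\tau\beta$. Write $F=F_S$, and let $G$ be the decoder's symmetrized estimate of $F^TF$. By Weyl's inequality, the ordered eigenvalues of $G$ are within $2\eta$ of those of $D_S$, padded with zeros.

Since $\operatorname{tr}D_S\le L$, at most $8L/\tau^2$ eigenvalues of $G$ exceed $\tau^2/4$. Their $\beta$-neighborhoods have total length at most $2\tau^2/5$. The decoder can therefore choose $t\in[\tau^2/2,\tau^2]$ at distance at least $\beta$ from the spectrum of $G$. The matrices $G$ and $D_S$ have the same number $r\le2L/\tau^2$ of eigenvalues above $t$.

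Let $\Lambda$ be the diagonal matrix of these eigenvalues of $G$, and let the columns of $W$ be corresponding orthonormal eigenvectors. Put $\hat V=FW\Lambda^{-1/2}$. Then $\|\hat V^T\hat V-I\|=O(\eta/\tau^2)$, and
$$D_S\hat V-\hat V\Lambda=(D_S-FF^T)\hat V+F(F^TF-G)W\Lambda^{-1/2}$$
has norm $O(\eta/\tau)$.

Let $R$ be the component of $\hat V$ in the spectral subspace of $D_S$ at or below $t$. Projecting the last equation onto that subspace gives
$$(t+\beta)\|R\|\le\|R\Lambda\|\le t\|R\|+O(\eta/\tau).$$
Thus $\|R\|=O(\eta/(\tau\beta))$. Define $V_S$ as the isometry in the polar decomposition of $\hat V-R$. It maps onto the required subspace, and $\|V_S-\hat V\|=O(\eta/(\tau\beta))$.

The decoder knows $W\Lambda^{-1/2}$, so it can compute $\hat V_S^T\hat V_T$ and $\hat V_S^T\Gamma\hat V_T$ within $O(\eta/\tau^2)$. The choice of $\eta$ makes the total error at most $\xi$. ∎

### 3.4 Orientations

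We next define a sign for $S$ that remains meaningful when $\operatorname{Pf}(\Gamma|_S)=0$, including when $|S|$ is odd.

**Definition 4 (Admissible isometry and orientation).** Let $V:\mathbb R^r\to\mathbb R^S$ be an isometry, let $\Pi=P_S-VV^T$, and let $\theta\le1/16$. We call $V$ *$\theta$-admissible for $S$* if
$$\|(I-\Pi)\Gamma\Pi\|\le\theta.$$
In this case, let $V_\perp$ be an orthonormal basis of the range of $\Pi$. Since $\Gamma$ is orthogonal, the singular values of $J=V_\perp^T\Gamma V_\perp$ lie in $[\sqrt{1-\theta^2},1]$. In particular, $J$ has even size. Choose $V_\perp$ so that $\operatorname{Pf}J>0$, and set
$$o(S,V)=\det\begin{pmatrix}V&V_\perp\end{pmatrix}\in\{\pm1\},$$
with rows indexed by $S$ in increasing order.

By (1), this sign does not depend on the choice of $V_\perp$.

**Lemma 9 (Disjoint unions).** *Let $V,V'$ be $\theta$-admissible for disjoint sets $S,T$, with $\theta\le1/32$. Then $(V\ V')$ is $2\theta$-admissible for $S\cup T$, and*
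$$o\big(S\cup T,(V\ V')\big)=\operatorname{sgn}(S,T)\,o(S,V)\,o(T,V').$$
*Here $\operatorname{sgn}(S,T)$ is the sign of the permutation that sorts the increasing list $S$ followed by the increasing list $T$.*

*Proof.* The new complementary projector is $\Pi+\Pi'$, so admissibility follows from the triangle inequality. In the basis $(V_\perp\ V'_\perp)$, the compression of $\Gamma$ is within $\theta$ of $J\oplus J'$. Its Pfaffian is positive by sign stability. Since $V_\perp$ has an even number of columns,
$$\det(V\ V'\ V_\perp\ V'_\perp)=\det(V\ V_\perp\ V'\ V'_\perp).$$
Reordering the rows makes the last matrix block diagonal and gives the formula. ∎

The next lemma shows that overlaps determine the relative sign of two admissible isometries, with a constant margin for error.

**Lemma 10 (Comparing orientations).** *Let $V,V'$ be $\theta$-admissible for the same set $S$, with $\theta\le1/16$, and let $V'$ have $r'$ columns. Put*
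$$\Omega=V^T\Gamma V,\quad\Omega'=V'^T\Gamma V',\quad K=V^TV',\quad\mathcal M=\begin{pmatrix}\Omega&K\\-K^T&K^T\Omega K-\Omega'\end{pmatrix}.$$
*Then every singular value of $\mathcal M$ is at least $1/4$, and*
$$o(S,V)\,o(S,V')=(-1)^{r'(r'-1)/2}\operatorname{sign}\operatorname{Pf}\mathcal M.$$

*Proof.* Regard $V'$ as a matrix with rows indexed by $S$. We compute the sign of the Pfaffian of
$$\mathcal B=\begin{pmatrix}\Gamma|_S&V'\\-V'^T&0\end{pmatrix}$$
in two ways. Changing the basis of $\mathbb R^S$ to $(V'\ V'_\perp)$ or to $(V\ V_\perp)$ turns $\mathcal B$ into
$$\begin{pmatrix}\Omega'&*&I\\ *&J'&0\\-I&0&0\end{pmatrix}\qquad\text{or}\qquad\begin{pmatrix}\Omega&*&K\\ *&J&K_\perp\\-K^T&-K_\perp^T&0\end{pmatrix},$$
respectively, where $K_\perp=V_\perp^TV'$. By admissibility, deleting the starred blocks changes either matrix by at most $\theta$.

After this deletion, the first matrix is a direct sum of $J'$ and $\begin{pmatrix}\Omega'&I\\-I&0\end{pmatrix}$. The latter has inverse $\begin{pmatrix}0&-I\\I&\Omega'\end{pmatrix}$, of norm at most two. Since $J'$ has even size and positive Pfaffian, (1) and sign stability give
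$$s_{\min}(\mathcal B)\ge\tfrac12-\theta,\qquad\operatorname{sign}\operatorname{Pf}\mathcal B=o(S,V')(-1)^{r'(r'-1)/2}.\tag{8}$$

Now delete the starred blocks of the second matrix. This preserves its Pfaffian sign and leaves its smallest singular value at least $\frac12-2\theta$. Its Schur complement with respect to $J$ is
$$\mathcal M_0=\begin{pmatrix}\Omega&K\\-K^T&K_\perp^TJ^{-1}K_\perp\end{pmatrix}.$$
The inverse of a Schur complement is a submatrix of the full inverse. Together with (2), this gives
$$s_{\min}(\mathcal M_0)\ge\tfrac12-2\theta,\qquad\operatorname{sign}\operatorname{Pf}\mathcal B=o(S,V)\operatorname{sign}\operatorname{Pf}\mathcal M_0.\tag{9}$$

The bound on the singular values of $J$ implies $\|J^{-1}+J\|\le\theta^2/\sqrt{1-\theta^2}\le\theta$. Expanding $V'=VK+V_\perp K_\perp$ gives
$$\|\Omega'-K^T\Omega K-K_\perp^TJK_\perp\|\le\theta.$$
Hence $\|\mathcal M-\mathcal M_0\|\le2\theta$. The two matrices have the same Pfaffian sign, and $s_{\min}(\mathcal M)\ge\frac12-4\theta\ge\frac14$. Comparing (8) and (9) finishes the proof. ∎

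### 3.5 Proof of Theorem 1

Set $\tau=\varepsilon/32$ and $\xi=c\,\varepsilon\tau^2/L$, where $c$ is a sufficiently small absolute constant. Let $V_S$ be given by Lemma 8.

Each $V_S$ is $\tau$-admissible. Indeed, $\Pi=P_S-V_SV_S^T$ commutes with $P_S\Gamma P_S$, so
$$\|(I-\Pi)\Gamma\Pi\|^2=\|(I-P_S)\Gamma\Pi\|^2=\|\Pi D_S\Pi\|\le\tau^2.$$
Write $o(S)=o(S,V_S)$.

**The sketch.** The encoder stores:

1. the tree and its capacities;
2. the tables of Lemma 8;
3. a rounded sparsifier of the graph with weights $\Gamma_{ab}^2$, giving $\operatorname{cut}(S)$ within $\varepsilon/10$ for every light $S$;
4. the bit $o(U)$ for every cluster with $w(U)\le L$.

For the third item, use Lemma 2 with $\zeta=\varepsilon/(20L)$ and round the weights to multiples of $\varepsilon/(20N^2)$. The fourth item takes at most $N(H+1)$ bits. The encoder computes these bits by reproducing the decoder's choices and forming $V_U$ from $\Gamma$.

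Since $L=O(\log^4N\,\log(1/\varepsilon))$, the total size is $n\cdot\mathrm{poly}(\log n,1/\varepsilon)$. It remains to decode a light set $S$ of even size.

**The sign.** Follow the chain $\emptyset=S_0,S_1,\dots,S_k=S$ of Section 3.1, starting from $o(\emptyset)=1$. By (4), one of $S_{j-1},S_j$, say $T$, is the disjoint union of the other, say $T'$, and $U_j$.

Both $V_T$ and $(V_{T'}\ V_{U_j})$ are $2\tau$-admissible for $T$. Lemmas 9 and 10 give
$$o(S_{j-1})\,o(S_j)\,o(U_j)=\operatorname{sgn}(T',U_j)\,(-1)^{r'(r'-1)/2}\operatorname{sign}\operatorname{Pf}\mathcal M,$$
where $r'=r_{T'}+r_{U_j}$ and $\mathcal M$ compares these two isometries.

By Lemma 8, the decoder can compute an antisymmetric matrix within $O(\xi)<1/4$ of $\mathcal M$. Sign stability then gives the exact sign of $\operatorname{Pf}\mathcal M$. Since $o(U_j)$ is stored, the decoder obtains $o(S_j)$ from $o(S_{j-1})$. After at most $N(H+1)$ steps it knows $o(S)$ exactly.

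**The value.** Let $r=r_S$ and $\Omega=V_S^T\Gamma V_S$. The matrix $\Gamma|_S$ is block diagonal in the basis $(V_S\ V_\perp)$. Therefore
$$\operatorname{Pf}(\Gamma|_S)=o(S)\operatorname{Pf}(\Omega)\prod_i(1-x_i)^{1/4},$$
where the $x_i\le\tau^2$ are the eigenvalues of $D_S$ on the range of $V_\perp$. Since $V_S^TD_SV_S=I-\Omega^T\Omega$, their sum is
$$s=\operatorname{cut}(S)-r+\|\Omega\|_F^2.$$

For $0\le x\le1/2$, we have $x\le-\ln(1-x)\le x+x^2$. The product thus lies between $e^{-s(1+\tau^2)/4}$ and $e^{-s/4}$, and these bounds differ by at most $\tau^2(s/4)e^{-s/4}\le\tau^2$. As $|\operatorname{Pf}\Omega|\le1$,
$$\left|\operatorname{Pf}(\Gamma|_S)-o(S)\operatorname{Pf}(\Omega)\,e^{-(\operatorname{cut}(S)-r+\|\Omega\|_F^2)/4}\right|\le\tau^2.\tag{10}$$

The decoder evaluates the approximation in (10) using its estimate of $\operatorname{cut}(S)$ and an antisymmetric estimate of $\Omega$ with error at most $\xi$. Note that $r\xi\le2c\varepsilon$.

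At an invertible antisymmetric matrix $A$, the derivative of the Pfaffian in direction $E$ is $\frac12\operatorname{Pf}(A)\operatorname{tr}(A^{-1}E)$. Its magnitude is at most $\frac r2\|A\|^{r/2-1}\|E\|$, and this bound extends to singular $A$ by continuity. The error in $\operatorname{Pf}\Omega$ is therefore $O(r\xi)$. The error in $\|\Omega\|_F^2$ is at most $3r\xi$.

The total error is at most $\tau^2+\varepsilon/10+O(c\varepsilon)\le\varepsilon$. Every step of encoding and decoding takes polynomial time. ∎

### 3.6 Lower bounds and consequences

*Proof of Theorem 2.* Two states need different sketches whenever one of their correlation functions differs by more than $2\varepsilon$.

Each perfect matching of $[2n]$ defines a pure Gaussian state, with $\Gamma_{ab}=1=-\Gamma_{ba}$ on matched pairs $a<b$ and zero entries elsewhere. Any two of these states differ by one in some entry. There are $(2n-1)!!$ of them, which gives the bound $\Omega(n\log n)$.

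For the second term we may assume that $\varepsilon$ is below a small constant, since otherwise the first term dominates. At least half of all antisymmetric $b\times b$ matrices with off-diagonal entries $\pm1$ have norm $O(\sqrt b)$, by the standard norm bound for random sign matrices. Take $b=\min\{2n,\lfloor c'/\varepsilon^2\rfloor\}$ for a small constant $c'$. After multiplication by $2\varepsilon$, these matrices are contractions.

Direct sums of $\lfloor2n/b\rfloor$ such blocks, padded with zeros, give $2^{\Omega(nb)}$ correlation matrices. Any two differ by $4\varepsilon$ in some entry. This gives the bound $\Omega(\min\{n/\varepsilon^2,n^2\})$.

Finally, let $\mathcal C\subseteq\mathbb F_2^n$ be a linear code. The uniform superposition of its codewords is a pure stabilizer state. Their uniform mixture is a convex mixture of Gaussian states. In both states, the Pauli string $Z^y$ has expectation one for $y\in\mathcal C^\perp$ and zero otherwise. Distinct codes therefore need distinct sketches, and there are at least $2^{\lfloor n^2/4\rfloor}$ codes. ∎

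*Proof of Corollary 1.* Apply Theorem 1 with accuracy $\varepsilon/2$. For each string that occurs as a sketch, select one $n$-mode Gaussian state having that sketch. Two states with the same sketch agree within $\varepsilon$ on all correlation functions, so the selected states form the required list.

For Gaussian Consistency, let $g=\varepsilon_2-\varepsilon_1$ and hardwire the list for accuracy $g/2$, with entries rounded to polynomially many bits. For each member, evaluate the $m$ Pfaffians within $g/5$. Accept if, for some member, all computed values match the data within $\varepsilon_1+3g/4$. This accepts every YES instance and rejects every NO instance. ∎

*Proof of Corollary 2.* For a real contraction $M$, apply Theorem 1 to
$$\Gamma=\begin{pmatrix}0&M\\-M^T&0\end{pmatrix}.$$
For $S,T\subseteq[n]$ of equal size $k$, its principal Pfaffian on $S\cup(n+T)$ is $(-1)^{k(k-1)/2}\det M_{S,T}$.

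A matchgate unitary $\mathcal U$ satisfies $\mathcal U\gamma_a\mathcal U^\dagger=\sum_bO_{ba}\gamma_b$ for an orthogonal matrix $O$ of size $2n$ [JM08]. Hence $2^{-n}\operatorname{tr}(\gamma_S^\dagger\,\mathcal U\gamma_T\,\mathcal U^\dagger)$ equals $\det O_{S,T}$ when $|S|=|T|$, and vanishes otherwise. Up to known phases, these are the entries of the Pauli transfer matrix. ∎
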